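# On Monotonicity and Drift in Scaled Algorithms for Linear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider primal interior algorithms whose step is a continuous function of the rescaled problem and of parameters chosen freely from a compact set. Suppose that such an algorithm, applied to the $m$-dimensional unit cube, never moves a coordinate in the direction that raises the objective. We show that on perturbed cubes with $L$-bit data, $L$ large, it needs $\Omega(2^mL/\ln K)$ iterations to reduce the gap by a factor of four from a given start near a vertex. Here $K\ge3$ bounds the factor by which one step can change a variable. A bound of the same form holds for affine scaling with any step fractions bounded away from one. It also holds for the scaled potential algorithm with safeguarded steps, monotone or not, unless an independent variable of nonnegative cost grows by a factor exceeding $2^{L/7}$. Since $L$ is at least exponential in $m$, these results exclude iteration bounds of the form $\mathrm{poly}(m)L$, but not all polynomial bounds. Conversely, we show that growth by $2^{O(L)}$ suffices for a monotone algorithm that needs neither a lower bound nor a compact optimal set.

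## 1. INTRODUCTION

The projective algorithm of Karmarkar (1984) and the scaled potential algorithm of Ye (1991) may raise the objective, and may produce iterates of very large norm. Anstreicher (1986, 1991) removed the first defect by replacing any uphill step with a centering step on the current objective flat. The complexity bounds survive this change. The second defect is only partly cured. As Anstreicher (1991) observes for the projective algorithm, the iterates may still drift to infinity when the optimal set is unbounded, and the convergence theory then fails.

The affine scaling algorithm of Dikin (1967) is monotone in a stronger sense. If the problem consists of independent subproblems, no step makes any one of them worse, and a subproblem with zero objective is left alone. The monotone potential algorithm, like the centered affine algorithm of Barnes, Chopra, and Jensen (1988), controls only the sum of the objectives. It may therefore conceal nonmonotonicity rather than remove it. One is led to ask whether some better direction, or better choice of bounds and steplengths, could combine the behavior of affine scaling with a bound of Karmarkar's type. By this we mean a number of iterations linear in the data length $L$ and polynomial in the number of variables $n$.

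The closest earlier result is due to Megiddo and Shub (1989). They give conditions on a vector field, satisfied by affine scaling, under which some continuous trajectories pass near every vertex of the Klee–Minty cube. Their argument uses the fact that reversing the objective reverses the trajectories, which is not true of finite steps. Lower bounds for discrete algorithms appear in Todd and Ye (1996), Bertsimas and Luo (1997), and Deza, Nematollahi, and Terlaky (2008). Allamigeon, Benchimol, Gaubert, and Joswig (2018) show that path following can take exponentially many iterations when $L$ is exponential [see also Allamigeon, Gaubert, and Vandame (2022) and Kaul and Végh (2026)]. All of these discrete lower bounds are compatible with upper bounds of Karmarkar's type.

We answer the question in the negative for algorithms that depend continuously on the rescaled data and must accept an arbitrary interior starting point. If such an algorithm is monotone in each coordinate of the unit cube, its number of iterations per bit is exponential in the dimension, apart from a factor logarithmic in the step bound. We obtain this from a more general theorem, which also covers safeguarded combinations of the affine scaling and centering directions. Every run either is this slow or inflates an irrelevant variable by $2^{\Omega(L)}$. The parameters and steplengths may be chosen with full knowledge of the solution. We end with a monotone algorithm showing that this amount of drift is enough, and that it does not prevent convergence when the optimal set is unbounded.

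Two limitations should be kept in mind. Our examples have $L\ge2^m$, so we do not prove that the iteration count is superpolynomial in the input length. They also start near the boundary. From a central start, Monteiro, Adler, and Resende (1990) obtain a polynomial primal-dual algorithm with no centering.

## 2. SCALED ALGORITHMS

We work with the problem

$$\min\ c^Tx:\qquad Ax=b,\quad x\ge0,$$

where $x\in\mathbb R^n$, and write $z^*$ for its optimal value. Given a feasible $x>0$, let $X=\operatorname{diag}(x)$, let $V$ be the nullspace of $AX$, and let $e$ be the vector of ones. Denote the orthogonal projections of $Xc$ and $e$ onto $V$ by $c_p$ and $e_p$. We assume that the objective is not constant on the feasible set, so that $w=c_p/\|c_p\|$ is defined. A step has the form

$$x^+=X(e+h),\qquad h\in V,\quad e+h>0. \tag{2.1}$$

We call $(V,w)$ the *state* at $x$. If subspaces are identified with their orthogonal projection matrices, the set of all pairs consisting of a subspace and a unit vector in it is compact.

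Two families of steps will be considered. The first consists of the *two-direction steps*

$$h=\beta e_p-\alpha c_p,\qquad \alpha\ge0,\quad|\beta|\le K-1,\quad e+h\ge e/K, \tag{2.2}$$

where $K\ge3$ is fixed. See den Hertog and Roos (1991) for a survey of algorithms built from these two directions. There is no upper bound on $\alpha$. Taking $\beta=0$ gives affine scaling with any steps that go at most the fraction $1-1/K$ of the way to the boundary.

The scaled potential algorithm moves along $e_p-(q/\bar\Delta)c_p$, where $q$ is the potential parameter and $\bar\Delta$ is the current gap. When this direction is uphill, the modification of Anstreicher (1991) replaces $q/\bar\Delta$ by the larger number $e^Tc_p/\|c_p\|^2$. Both versions therefore satisfy (2.2), for any $q>0$ and any valid lower bounds, provided that the linesearch respects the two safeguards involving $K$. A dual step has $h=0$.

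The second family does not prescribe the directions. A *step system* is a compact set $\mathcal S$ of triples $(V,w,h)$, where $(V,w)$ is a state, $h\in V$, and $e+h>0$. At each iteration any $h$ with $(V,w,h)\in\mathcal S$ may be used. By compactness there is a $K\ge3$ with

$$e/K\le e+h\le Ke\quad\text{on }\mathcal S. \tag{2.3}$$

A *continuous rule* is a continuous function $h(V,w,\theta)$ satisfying (2.1), defined for all states and all $\theta$ in a compact metric space. Its steps form a step system. The parameter $\theta$ may be selected in any manner at each iteration.

Our hypotheses concern only the behavior of the steps on the cube

$$u_j+v_j=1,\qquad u_j,v_j\ge0,\qquad j=1,\dots,m. \tag{2.4}$$

A continuous rule in $2m$ variables is *monotone on the cube* if, for every objective $\sum_j(c_ju_j+c_j'v_j)$, every interior point of (2.4), and every $\theta$, the step increases none of the $m$ terms $c_ju_j+c_j'v_j$. Any rule that never worsens an independent subproblem has this property. An example is steepest descent in a metric that varies continuously with $V$ and respects direct sums, such as the Hessian of the logarithmic barrier or of the volumetric barrier of Vaidya (1996).

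To measure drift, we adjoin a variable $y\ge0$, with index $0$, that occurs in no equation. Write $e^i$ for the $i$th unit vector. A *box state* is one in which $V$ is spanned by $e^0$ and $m$ nonzero vectors, the $j$th being supported on the pair $(u_j,v_j)$ and having entries with nonpositive product. Thus box states are the states arising on (2.4) with $y$ adjoined, together with their limits. A step system is *orderly* if, whenever $(V,w,h)\in\mathcal S$, $(V,w)$ is a box state, $w_0=0$, and $e^i\in V$,

$$w_i\ge0\ \Rightarrow\ h_i\le h_0,\qquad\qquad w_i\le0\ \Rightarrow\ h_i\ge h_0. \tag{2.5}$$

In words, a costly variable grows no faster than a costless one, and a profitable variable grows no slower.

**PROPOSITION 2.1.** *Suppose that a continuous rule in $2m$ variables is monotone on the cube. Adjoin $y$ to each of its triples by adding $e^0$ to $V$ and setting $w_0=h_0=0$. The resulting step system is orderly.*

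*Proof.* On (2.4), monotonicity says that the inner product of $w$ and $h$ over each pair is nonpositive. By continuity this holds in all box states. If $e^i\in V$, $i\ne0$, it reads $w_ih_i\le0$. When $w_i=0$, apply this to the normalizations of $w\pm\delta e^i$ and let $\delta\downarrow0$ to obtain $h_i=0$. ∎

## 3. A PERTURBED CUBE

Let $m\ge3$ and $N=2^m$, and let $M\ge4m$ be a power of two. Put $\kappa_j=M^{-2^{j-1}}$, and define linear forms by $F_0=G_0=0$ and

$$F_j=\frac{u_j+\kappa_jG_{j-1}}{M},\qquad G_j=\frac{v_j+\kappa_jG_{j-1}}{M},\qquad j=1,\dots,m.$$

For $\gamma\ge0$ consider the following problem in $n=2m+1$ variables:

$$
\begin{aligned}
\mathrm{LP}(M,\gamma):\qquad \min\ \ &M(F_m+M^{-N}G_m)+\gamma y:\\
&u_j+v_j=1+F_{j-1},\quad j=1,\dots,m,\\
&u,v,y\ge0.
\end{aligned}
$$

By induction on $j$, every feasible point satisfies

$$0\le F_j,G_j\le2/M,\qquad 1\le u_j+v_j\le1+2/M. \tag{3.1}$$

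A vertex is obtained by setting $y$ and one variable of each pair to zero. We denote this nonbasic variable of pair $j$ by $z_j$, its basic partner by $z_j'$, and its reduced cost by $r_j$.

For an integer $0\le k<N/2$, write $k=\sum_ik_i2^{i-1}$ in binary, so that $k_m=k_{m+1}=0$. Let $\xi^k$ be the vertex at which $u_j$ is basic exactly when $k_j=k_{j+1}$. If $l$ is the least index with $k_l=0$, then $\xi^k$ and $\xi^{k+1}$ differ only in the choice made for pair $l$. Put

$$\lfloor k\rfloor_j=\sum_{i>j}k_i2^{i-1},\qquad \lambda_j(k)=\lfloor k\rfloor_j+m-j.$$

Note that $0\le\lambda_j(k)\le N$, and that $\lambda_j(k)$ is nondecreasing in $k$.

**PROPOSITION 3.1.** *At $\xi^k$, the reduced cost $r_j$ is negative if $k_j=0$ and positive if $k_j=1$. Moreover*

$$\tfrac12M^{-\lambda_j(k)}\le|r_j|\le2M^{-\lambda_j(k)}.$$

*Proof.* Assign prices $f_j$ to $u_j$ and $g_j$ to $v_j$ by $f_m=1$, $g_m=M^{-N}$, and

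$$f_{j-1}=\frac{\text{price of }z_j'}{M},\qquad g_{j-1}=\frac{\kappa_j(f_j+g_j)}{M}. \tag{3.2}$$

On the feasible set,

$$M(f_jF_j+g_jG_j)=\text{const}+(\text{price of }z_j-\text{price of }z_j')\,z_j+M(f_{j-1}F_{j-1}+g_{j-1}G_{j-1}).$$

Hence $r_j$ is the price of $z_j$ minus the price of $z_j'$.

Let $s_j=\prod_{i=j+1}^m(1+M^{-2^i})\le4/3$. Say that a price of pair $j$ has exponent $a$ if it lies in $[M^{-a},s_jM^{-a}]$. We claim that the two prices have exponents $\lambda_j$ and $\lambda_j+2^j$, and that $f_j$ is the higher price exactly when $k_{j+1}=0$. This is true for $j=m$.

If the claim holds for $j$, then the basic variable has the higher price exactly when $k_j=0$. By (3.2), $f_{j-1}$ has exponent $\lambda_j+1+k_j2^j$, and $g_{j-1}$ has exponent $\lambda_j+1+2^{j-1}$. Since $\lambda_{j-1}=\lambda_j+1+k_j2^{j-1}$, the claim holds for $j-1$. The sign and size of $r_j$ follow. ∎

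The recursion (3.2) is adapted from the minimum and weighted sum recursion of Allamigeon et al. (2018); see also Kaul and Végh (2026). There it produces the turns of a central path. Here it produces the reduced costs along an edge path.

We next describe a single step from a feasible $x>0$. The *nearest vertex* $\xi$ is the one whose nonbasic variables are the smaller members of the pairs at $x$, with ties broken arbitrarily. Evaluating the variables at $x$, we have $z_j\le1$ and $z_j'\ge1/2$. Let

$$\mu_j=z_jr_j$$

be the scaled reduced cost, and let $[j]$ denote the position of $z_j$ in the vector $x$.

Let $\xi'$ be the vertex obtained from $\xi$ by exchanging pair $j$, and let $s\ge1$ be the value of $z_j$ at $\xi'$. The vector $a^j=z_jX^{-1}(\xi'-\xi)/s$ lies in $V$. Its entries on pair $j$ are $1$ and $-z_j/z_j'$. By (3.1), its other nonzero entries are in basic positions and have absolute value at most $4z_j/M$. Consequently

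$$c_p^Ta^j=\mu_j,\qquad\|a^j-e^{[j]}\|_1\le3z_j. \tag{3.3}$$

The vectors $e^0,a^1,\dots,a^m$ form a basis of $V$. For a step $h$, put

$$\Delta_j=\ln\frac{1+h_{[j]}}{1+h_0},\qquad\sigma=1+\sum_{i\ne0}\max\{0,\ln(1+h_i)\}.$$

Thus $\Delta_j$ is the change in $\ln(z_j/y)$.

**PROPOSITION 3.2.** *Fix $m$, and fix either an orderly step system or the family (2.2). For every $\epsilon>0$ there is a $\Lambda\ge4m$, independent of $M$ and $\gamma$, with the following property. Suppose that $M\ge\Lambda$, that some $\mu_i$ is positive and at least $\Lambda\gamma y$, and that $z_j\le1/\Lambda$. Then for every permitted step from $x$:*

*(A) If $\mu_j\ge0$ then $\Delta_j\le\epsilon$, and if $\mu_j\le0$ then $\Delta_j\ge-\epsilon$.*

*(B) If $\Lambda|\mu_j|\le|\mu_i|$ for some $i$, and $\mu_i,\mu_j$ are not both negative, then $|\Delta_j|\le\epsilon\sigma$.*

*Proof.* Consider first an orderly system, and suppose that there are counterexamples with $\Lambda\to\infty$. Pass to a subsequence on which the nonbasic positions, the index $j$, and the violated assertion are fixed, and on which $(V,w,h)$ and all ratios $z_i/z_i'$ converge. The limiting triple lies in $\mathcal S$. Since $M\to\infty$, the description of the $a^i$ shows that the limit is a box state. Since $z_j\to0$, its subspace contains $e^{[j]}$.

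By (3.3), $|\mu_i|\le4\|c_p\|$ for every $i$, and

$$0\le w_0=\frac{\gamma y}{\|c_p\|}\le\frac4\Lambda,\qquad\left|w_{[j]}-\frac{\mu_j}{\|c_p\|}\right|\le\frac3\Lambda.$$

In the limit, therefore, $w_0=0$. Also $w_{[j]}\ge0$ or $w_{[j]}\le0$ in the two cases of (A), and $w_{[j]}=0$ in case (B). By (2.5), the limit of $\Delta_j$ is respectively nonpositive, nonnegative, or zero. Since $\sigma\ge1$, this is a contradiction.

Now consider (2.2). We have $h^Ta^i=\beta e^Ta^i-\alpha\mu_i$. By (3.1), the basic components of $h$ have absolute value at most $3$. Hence (3.3) gives, for every $i$,

$$|h_{[i]}-\beta+\alpha\mu_i|\le3z_i(3+|\beta|)\le5Kz_i.$$

It follows that $\alpha\mu_i\le6K$ when $\mu_i\ge0$, and $\alpha|\mu_i|\le h_{[i]}+6K$ when $\mu_i<0$. In particular $\alpha\gamma y\le6K/\Lambda$. As $h_0=\beta-\alpha\gamma y$, we obtain

$$|h_{[j]}-h_0+\alpha\mu_j|\le11K/\Lambda.$$

The logarithm has Lipschitz constant $K$ on $[1/K,\infty)$, so (A) holds once $11K^2/\Lambda\le\epsilon$. Under the hypothesis of (B),

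$$|\Delta_j|\le K(\alpha|\mu_i|+11K)/\Lambda. \tag{3.4}$$

If $\mu_i\ge0$ or $h_{[i]}\le\sqrt\Lambda$, the right side is at most $K(\sqrt\Lambda+17K)/\Lambda$, which is at most $\epsilon$ for large $\Lambda$. Otherwise $\mu_j\ge0$ and $\sigma\ge\frac12\ln\Lambda$. In that case (A) and (2.2) give $-2\ln K\le\Delta_j\le\epsilon$, and (B) again holds for large $\Lambda$. ∎

## 4. MONOTONICITY AND DRIFT

Let $z_1,\dots,z_m$ be the nonbasic variables of $\xi^1$. Our starting point $x^0$ is the feasible point with

$$y=1,\qquad z_j=M^{m-j-4N-2^j},\quad j=1,\dots,m. \tag{4.1}$$

Set

$$L=7N\log_2M,\qquad\gamma\in\{0,2^{-L}\}.$$

All coefficients of $\mathrm{LP}(M,\gamma)$ and all components of $x^0$ are then integer multiples of $2^{-L}$, of absolute value at most $2$. Also $x^0\ge M^{-5N}e$, and (3.1) gives $c^Tx^0-z^*<2$. The optimal set is unbounded when $\gamma=0$ and compact when $\gamma=2^{-L}$.

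**THEOREM 4.1.** *Fix $m\ge3$. Fix either an orderly step system in $2m+1$ variables, with $K$ as in (2.3), or the family (2.2). For every sufficiently large power of two $M$, the following holds. Let $x^0,\dots,x^t$ be any sequence of permitted iterates for $\mathrm{LP}(M,\gamma)$, starting at (4.1), with $c^Tx^t-z^*<1/2$. Then*

$$t\ge T:=\frac{2^mL}{56\log_2K}\qquad\text{or}\qquad\max_{s\le t}y^s>2^{L/7}.$$

The idea is that, unless $y$ grows, the iterates follow the path $\xi^1,\xi^2,\dots$. Near each vertex, the variables with positive reduced cost must shrink until their scaled costs match that of the entering variable. Proposition 3.1 is arranged so that this puts them in the correct order for the later pivots. The margins in that order are powers of $M$, and so they absorb the errors caused by finite steps.

*Proof.* Put $\eta=1/(20m)$ and $\epsilon=\eta/(2mN^2)$. Take $\Lambda$ from Proposition 3.2, and require

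$$M^\eta\ge\max\{4\Lambda,K^2\}. \tag{4.2}$$

Note that $T=N^2\ln M/(8\ln K)$. Consider a run of fewer than $T$ steps throughout which $y\le2^{L/7}=M^N$. We show that every iterate has gap at least $1/2$.

*Accumulated error.* Let $\sigma_s$ be the value of $\sigma$ for the step from $x^s$, and put

$$\omega(t)=\frac{\epsilon}{\ln M}\sum_{s<t}\sigma_s.$$

Each variable other than $y$ starts at a value of at least $M^{-5N}$, stays below $2$, and falls by a factor of at most $K$ per step. The sum of the increases in its logarithm is therefore at most $(5N+1)\ln M+T\ln K$. Since $N\ge8$ and $K\ge3$,

$$\sum_s\sigma_s\le T+2m\left(5N+1+\frac{N^2}{8}\right)\ln M\le2mN^2\ln M.$$

Thus $\omega(t)\le\eta$ throughout the run.

*Stages.* Define the *depth* of a variable $z$ to be $\log_M(y/z)$. A variable of depth at least $N+1$ is at most $1/M$. One step raises a depth by at most $2\log_MK\le\eta$.

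We divide the run into stages $k=1,\dots,N/2-2$, with stage 1 beginning at time $0$. Within stage $k$, the symbols $z_j,z_j'$ refer to $\xi^k$. Call pair $j$ *negative* if $k_j=0$ and *positive* if $k_j=1$, and let $l$ be the first negative pair. Since $1\le k\le N/2-2$, there is a positive pair, and $l<m$. The stage ends, and the next begins, at the first time that $z_l'$ has depth at least $2N+1$.

Define the *level* of pair $j$ in stage $k$ by

$$\ell_j=\log_M(y/z_j)+\lambda_j(k).$$

A level of at least $2N+1$ implies $z_j\le1/M$. If $\xi^k$ is the nearest vertex, Proposition 3.1 places $|\mu_j|$ within a factor of two of $yM^{-\ell_j}$. In that case (4.2) gives

$$\ell_j\ge\ell_i+\eta\quad\Longrightarrow\quad\Lambda|\mu_j|\le|\mu_i|. \tag{4.3}$$

We show by induction on $k$ that at the starting time $t_0$ of stage $k$,

$$\bigl|\ell_j-(4N+2\lfloor k\rfloor_j+2^j)\bigr|\le5\eta(m-j)+\omega(t_0)\qquad\text{for negative }j, \tag{4.4}$$

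$$\log_M(y/z_j)\ge2N+1\quad\text{and}\quad\ell_j\le4N+2k+1\qquad\text{for positive }j. \tag{4.5}$$

For $k=1$ these follow from (4.1), which gives $\ell_j=4N+2^j$.

Assume (4.4) and (4.5) for stage $k$, and put $H=\ell_l(t_0)$. The right side of (4.4) is at most $1/4$. Moreover $\lfloor k\rfloor_l+2^{l-1}=k+1$, while $\lfloor k\rfloor_j+2^{j-1}\ge k+2$ for every other negative $j$. Hence

$$|H-(4N+2k+2)|\le\tfrac14,\qquad\ell_j(t_0)\ge H+\tfrac32\quad\text{for negative }j\ne l. \tag{4.6}$$

In particular $4N+3\le H\le5N-1$.

*Behavior within a stage.* Write $\bar\omega(t)=\omega(t)-\omega(t_0)\le\eta$. Let $t_1$ be the first time in the stage at which all positive pairs have level at least $H-2\eta$, with $t_1=\infty$ if there is none. We claim that the following hold at every time $t$ of the stage, including its ending time:

(a) $\ell_l(t)\le H+\bar\omega(t)$. If $t\le t_1$, then also $\ell_l(t)\ge H-\bar\omega(t)$.

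(b) For negative $j\ne l$, $\ |\ell_j(t)-\ell_j(t_0)|\le\bar\omega(t)$.

(c) For positive $j$, $\ \ell_j(t)\le H+3\eta+\bar\omega(t)$, and $\ell_j+\bar\omega$ is nondecreasing on $[t_0,t]$.

These statements have two consequences. First, together with (4.5) and (4.6), they give $z_j\le1/M$ for all $j\ne l$. The nearest vertex is therefore $\xi^k$ or $\xi^{k+1}$. Second, if $z_l\ge1/2$, then (a) forces $t>t_1$, and (b) and (c) give

$$H-3\eta\le\ell_j\le H+4\eta\ \text{ for positive }j,\qquad\ell_j\ge4N\ \text{ for all }j\ne l. \tag{4.7}$$

Statements (a)–(c) hold at $t_0$. Suppose that they hold at a time $t$ at which the stage has not ended, and consider the next step.

Suppose first that the nearest vertex is $\xi^k$. The step changes $\ell_j$ by $-\Delta_j/\ln M$, and it increases $\bar\omega$ by $\epsilon\sigma_t/\ln M$. Any positive pair $i$ has level at most $H+4\eta\le5N$, so that

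$$\mu_i\ge\tfrac12yM^{-5N}\ge\Lambda\gamma y.$$

Proposition 3.2 therefore applies to every pair with $z_j\le1/M$.

A negative pair $j\ne l$ has level at least $H+\frac32-\eta\ge\ell_i+\eta$. By (4.3) and (B), statement (b) is preserved.

For a positive pair $j$, (A) preserves the monotonicity in (c). If $\ell_j(t)\ge H+2\eta$, then $\ell_j(t)\ge\ell_l(t)+\eta$, and (B) preserves the upper bound in (c). Otherwise $\ell_j(t+1)\le H+3\eta$.

For pair $l$, if $z_l\le1/M$ then (A) preserves the upper bound in (a). If $z_l>1/M$, then $\ell_l(t)<2N+1$, so $\ell_l(t+1)\le2N+2\le H$. Finally, if $t<t_1$, then $z_l\le1/M$ by (a), and some positive pair has level below $H-2\eta\le\ell_l(t)-\eta$. Thus (B) preserves the lower bound in (a).

Suppose next that the nearest vertex is $\xi^{k+1}$. Then $z_l\ge1/2$, so $t>t_1$ and (4.7) holds. At $\xi^{k+1}$ the nonbasic variable of pair $l$ is $z_l'$, and its reduced cost is positive. Its depth is less than $2N+1$, because the stage has not ended. Using $\lambda_j(k)\le\lambda_j(k+1)\le N$, we find that the scaled reduced costs at $\xi^{k+1}$ satisfy

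$$\mu_l\ge\tfrac12yM^{-3N-1}\ge\Lambda\gamma y,\qquad|\mu_j|\le2yM^{-4N}\quad(j\ne l).$$

Hence (B) applies to every $j\ne l$, and (b) and (c) are preserved. Also $\ell_l(t+1)\le2N+2\le H$. This proves (a)–(c).

*Passing to the next stage.* When the stage ends, $z_l'\le1/M$. Thus $z_l\ge1/2$, and (4.7) holds. We verify (4.4) and (4.5) for $k+1$.

A pair $j<l$ changes from positive to negative. We have $\lfloor k+1\rfloor_j=k+1=\lfloor k\rfloor_j+2^j$, so its new level is its old level plus $2^j$. By (4.7), and by (4.4) for pair $l$, the new level differs from $4N+2(k+1)+2^j$ by at most

$$4\eta+5\eta(m-l)+\eta\le5\eta(m-j).$$

Pair $l$ becomes positive. Its new nonbasic variable has depth between $2N+1$ and $2N+2$, so its level is at most $3N+2$.

For $j>l$, neither the sign nor $\lambda_j$ changes. If $j$ is negative, (b) gives (4.4). If $j$ is positive, (4.7) gives a depth of at least $3N$ and a level of at most $H+4\eta\le4N+2(k+1)+1$. The induction is complete.

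*Counting steps.* At the start of a stage $z_l'\ge1/2$, so its depth is at most $N+1$. At the end its depth is at least $2N+1$. Each completed stage therefore takes at least $N\ln M/(2\ln K)$ steps. There are $N/2-2\ge N/4$ stages, and completing them all would take at least $T$ steps.

Every iterate of our run consequently belongs to some stage. In every stage $z_m=v_m$ and $l\ne m$, so $v_m\le1/M$ and $c^Tx\ge u_m\ge1-1/M$. On the other hand, (3.1) shows that a vertex with $u_m=0$ has objective at most $4/M$. Since $M\ge16$, the gap is at least $1/2$. ∎

When $\gamma=2^{-L}$, the second alternative of the theorem says that the objective of the independent subproblem $\min\{\gamma y:y\ge0\}$ rises by a factor exceeding $2^{L/7}$. Within (2.2), a fast run cannot avoid this by imposing monotonicity, by using $z^*$ as the lower bound, or by varying $q$.

If we delete $y$, the feasible region is a polytope, and only the first alternative remains.

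**THEOREM 4.2.** *Fix $m\ge3$. Consider either*

*(i) a continuous rule in $2m$ variables that is monotone on the cube, with $K$ as in (2.3), or*

*(ii) affine scaling with steps that go at most the fraction $1-1/K$ of the way to the boundary, where $K\ge3$.*

*For every sufficiently large power of two $M$, and every choice of parameters or steplengths, the algorithm needs at least $2^mL/(56\log_2K)$ iterations to reduce the gap by a factor of four on $\mathrm{LP}(M,0)$ with $y$ deleted, starting from (4.1).*

*Proof.* Restore $y$, with cost zero and constant value one. In case (i) the steps belong to an orderly system, by Proposition 2.1. In case (ii) they satisfy (2.2) with $\beta=0$. The initial gap is less than $2$, so Theorem 4.1 applies. ∎

In particular, suppose that $\ln K$ grows at most polynomially with the dimension. Then no such algorithm has an iteration bound $\mathrm{poly}(n)L$ valid for all interior starting points. The same holds if $L$ is replaced by the total length of the data and starting point, which is $O(n^2L)$.

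For a general rule, the compactness argument gives no estimate of the required $M$. For bounded two-direction steps, an estimate is immediate.

**PROPOSITION 4.3.** *Fix $K$, and consider the steps (2.2) that also satisfy $e+h\le Ke$. Then Theorem 4.1 holds with $L=O(m^22^m)$. For these problems $n=O(\ln L)$ and $T=\Omega(L^2/\ln^2L)$.*

*Proof.* Now $\alpha|\mu_i|\le7K$ for all $i$. By (3.4), Proposition 3.2 holds with $\Lambda=18K^2/\epsilon$. Since $\epsilon=1/(40m^24^m)$, condition (4.2) can be met with $\ln M=O(m^2)$. Finally $m\le\log_2L$ and $2^m=L/(7\log_2M)=\Omega(L/\ln^2L)$. ∎

## 5. CONVERGENCE WITHOUT COMPACTNESS

It remains to see that the second alternative in Theorem 4.1 has the right order. For a general standard form problem, consider the continuous rule

$$h=\beta(e_p-\tau w),\qquad\beta=\frac1{16n},\qquad\tau=\sqrt n+\max\{0,e^Tw\}. \tag{5.1}$$

This adds a short affine scaling step to the centering direction. When the centering direction is uphill, it is first projected onto the objective flat, as in Anstreicher (1991). No lower bound is used.

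Mixing the two directions in proportions determined by the current point is familiar from cone affine scaling; see Sturm and Zhang (1996). We do not seek the best dependence on $n$. The self-dual embedding of Ye, Todd, and Mizuno (1994) obtains $O(\sqrt nL)$ iterations without compactness, but it does not maintain feasibility in the original problem.

**PROPOSITION 5.1.** *The rule (5.1) strictly decreases the objective and satisfies (2.2) with $K=3$. Let $x^0>0$ and $\hat x\ge0$ be feasible, with $c^T\hat x<c^Tx^0$, and put $R=\max\{1,\frac1n\sum_i\hat x_i/x_i^0\}$. For $0<\delta<1$,*

$$c^Tx^t-c^T\hat x\le\delta\,(c^Tx^0-c^T\hat x)\qquad\text{whenever}\qquad t\ge32n\ln(R/\delta)+41n.$$

*Proof.* The vector $e_p-\max\{0,e^Tw\}w$ has norm at most $\sqrt n$. Its inner product with $w$ is nonpositive, and its inner product with $e$ is nonnegative. Therefore

$$\|h\|\le2\beta\sqrt n\le\tfrac18,\qquad w^Th\le-\beta\sqrt n,\qquad e^Th\ge-\beta n. \tag{5.2}$$

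This proves the first assertion.

Let $g=c^Tx-c^T\hat x$, and suppose that $g_t>\delta g_0$ for some $t$ in the stated range. By monotonicity, $g>0$ at all earlier iterates. At any of them, put

$$\rho=X^{-1}\hat x,\qquad\Phi=e^T\rho,\qquad\zeta=g/\|c_p\|.$$

Since $\rho-e\in V$, we have $(\rho-e)^Te_p=\Phi-n$ and $(\rho-e)^Tw=-\zeta$. By (5.2),

$$\rho^Th=\beta(\Phi-n+\tau\zeta)+e^Th\ge\beta(\Phi-2n+\sqrt n\,\zeta).$$

Now $\rho\ge0$, $\ 1/(1+h_i)\le1-h_i+2h_i^2$, and $2\|h\|^2\le\beta/2$. Hence

$$\Phi^+\le\left(1-\frac\beta2\right)\Phi+2\beta n-\beta\sqrt n\,\zeta,\qquad g^+\le g\left(1-\frac{\beta\sqrt n}{\zeta}\right). \tag{5.3}$$

The first inequality implies $\Phi^+-4n\le(1-\beta/2)(\Phi-4n)$. Thus $\Phi\le5n$ at time $t_0=\lceil32n\ln R\rceil$. The two inequalities together show that each step reduces $\Phi+4n\ln g$ by at least

$$\beta\sqrt n\left(\zeta+\frac{4n}{\zeta}\right)-2\beta n\ge2\beta n=\frac18.$$

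Since $\Phi\ge0$ and $g_{t_0}\le g_0$, we conclude that

$$4n\ln(g_t/g_0)\le5n-(t-t_0)/8\le4n\ln\delta,$$

a contradiction. ∎

Apply Proposition 5.1 to $\mathrm{LP}(M,\gamma)$, with $\hat x$ an optimal vertex and $\delta=2^{-L}$. Then $R\le2^{L+1}$, and the gap falls by the factor $2^{-L}$ within $t=O(nL)$ iterations. This holds whether or not the optimal set is compact. During these iterations $y\le(1+\beta)^t=2^{O(L)}$. On these problems, therefore, growth of $y$ by $2^{\Theta(L)}$ is both necessary and sufficient for two-direction steps to attain a bound of Karmarkar's type.

Finally, continuity cannot be dropped from Theorem 4.2(i). An algorithm could split its input into independent subproblems and apply (5.1) to each one with a nonconstant objective. It would be monotone on the cube and would retain the $O(nL)$ bound. Its step, however, would change abruptly under the arbitrarily small perturbation that turns (2.4) into $\mathrm{LP}(M,0)$. We leave open whether a continuous rule that is monotone on the cube can have an iteration bound polynomial in $n$ and of higher degree in $L$.
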